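# Reducing Average Precision SVM to Binary SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

An average precision SVM (AP-SVM) has one constraint for every ranking of its training set, and is learned by repeated calls to loss-augmented inference. Earlier work has made each call fast, but the known bounds on the number of calls are polynomial in the dimension or in the inverse accuracy. We show that these calls can be avoided altogether. Consider $n$ samples in $d$ dimensions, $P$ of them positive, and a regularization constant $C$.

First, the AP-SVM loss is exactly a sum of $O(n\log(P+1))$ ordinary hinge terms, minimized over auxiliary variables. This size is optimal among all linear formulations, for every class ratio.

Second, the optimal parameters can be found to within distance $\varepsilon$ by solving $O(\log(2+C/\varepsilon))$ binary SVMs to high accuracy. Each has $O(n\log(P+1))$ samples and only $d+O(P\log(P+1))$ features. This reduction also covers the NDCG loss.

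As a consequence, the whole of training takes $\tilde O(n(d+P)+(d+P)^{2.5})$ arithmetic operations with high probability, with polylogarithmic dependence on $C$ and $1/\varepsilon$. For dense data with $P=O(d)$ and $n\ge d^{1.5}$, this is nearly linear in the size of the input.

## 1 Introduction

Retrieval systems are commonly evaluated by average precision (AP). The AP-SVM of Yue *et al.* [1] is a structured SVM that minimizes a convex upper bound on the AP loss. It is often more accurate than a binary SVM, but it is more expensive to train. Its constraints are indexed by rankings, and solvers access them through *loss-augmented inference*, which finds the most violated ranking for the current parameters.

Work on closing the gap in cost has concentrated on this subroutine. For $P$ positive and $N$ negative samples, the algorithm of [1] takes $O(NP+n\log n)$ time, where $n=P+N$. Mohapatra, Jawahar and Kumar [2] accelerated it using binary search and selective ranking. They also proposed an approximation in which a binary SVM identifies the difficult samples. Mohapatra *et al.* [3] then obtained $O(N\log P)$ time for $N>P$, and proved this optimal for comparison-based algorithms.

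The cost of one call is therefore understood, but the cost of training is not. Every call needs fresh scores, and so a pass over the data. The guarantee for the usual cutting-plane solver allows a number of passes proportional to the regularization constant $C$ divided by the objective error [4]. A general cutting-plane method [5] reaches high accuracy in $\tilde O(d)$ passes, or $\tilde O(nd^2+d^3)$ time for dense features of dimension $d$. We know of no better published high-accuracy bound for AP-SVM. Faster inference cannot improve this bound, since computing the scores already costs $nd$ per pass.

We reduce AP-SVM to binary SVM in three steps. The first step removes the rankings from the problem. We give each position among the positive samples its own learned threshold, and show that a negative sample only needs to be compared with these thresholds. This yields an exact formulation with $O(NP+P\log P)$ hinge terms.

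The second step compresses the formulation to $O(n\log(P+1))$ terms, still without approximation (Theorem 1). It relies on an algebraic property of AP: after clearing a denominator, the contribution of a positive sample becomes a parabola over consecutive integers, which can be folded in half repeatedly. We prove a matching lower bound. Thus, for $N>P$, all the constraints of AP-SVM together can be written in as many terms as it takes steps to find one of them.

The third step keeps the number of additional features small (Theorem 2). We maintain an estimate of the interleaving rank of each negative sample, and merge its comparisons into blocks whose lengths double with the distance from that rank. The dual solution of the resulting binary SVM provides the next estimates, and each round halves the optimality gap. With a known solver, the whole of training then costs as much as polylogarithmically many iterations of [1] on dense data, plus $\tilde O((d+P)^{2.5})$ (Theorem 3). For $P=O(d)$, the bound improves from $\tilde O(nd^2+d^3)$ to $\tilde O(nd+d^{2.5})$.

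Several of our tools come from earlier work. Dualizing the inference problem of a structured SVM is due to Taskar *et al.* [6]. The threshold formula for a sum of largest entries appears in [7], and Eban *et al.* [8] use learned thresholds in a different surrogate for AP. Relaxed sorting networks and the face-counting lower bound are due to Goemans [9]. The folding of a parabola is due to Bogomolov *et al.* [10], following [11, 12]. The third step is related in spirit to proximity scaling [13], to iterative refinement [14], and to the sampling of pairs by rank distance [15].

## 2 The AP-SVM Framework

**Input and Output.** There are $P\ge1$ positive and $N\ge1$ negative samples. A sample $\mathbf x$ has features $\psi(\mathbf x)\in\mathbb R^d$ and score $\mathbf w^\top\psi(\mathbf x)$. We write $s\in\mathbb R^P$ and $t\in\mathbb R^N$ for the positive and negative scores. The entries of a vector $z$ in descending order are $z_{(1)}\ge z_{(2)}\ge\cdots$, and "sorted" always refers to this order. We write $(z)_+=\max\{z,0\}$.

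A ranking $\mathbf R$ is a total order of the samples. Let $a_i$ be the number of negatives above its $i$-th highest positive. Then $a$ is an integer point of
$$\mathcal A=\{a\in\mathbb R^P:0\le a_1\le\dots\le a_P\le N\}.$$

**Loss Function.** We call a loss $\Delta$ with values in $[0,1]$ *admissible* if
$$\Delta=\frac2{PN}\sum_{i=1}^PL_i(a_i),\qquad L_i(a)=\sum_{j=1}^ac_{ij},\qquad c_{i1}\ge\dots\ge c_{iN},\tag{1}$$
where each $c_{ij}$ can be computed in constant time. This monotonicity is also what the inference algorithms of [1, 3] exploit. Since $2c_{ij}/(PN)$ is a difference of two losses, $|c_{ij}|\le PN/2$.

The AP loss is admissible, with
$$L_i(a)=\frac N2\cdot\frac a{a+i}.$$
So is the NDCG loss of [3], because its discount $1/\log_2(1+k)$ is convex.

**Parameter Estimation.** For a positive $i$ and a negative $j$, let $\mathbf R_{ij}=1$ if $i$ is above $j$, and $\mathbf R_{ij}=-1$ otherwise. The ground truth has $\mathbf R^*_{ij}=1$. With $\Psi(\mathbf R)=\frac1{PN}\sum_{i,j}\mathbf R_{ij}(\psi(\mathbf x_i)-\psi(\mathbf x_j))$, training minimizes
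$$J(\mathbf w)=\tfrac12\|\mathbf w\|^2+C\max_{\mathbf R}\big\{\Delta(\mathbf R)+\mathbf w^\top\Psi(\mathbf R)-\mathbf w^\top\Psi(\mathbf R^*)\big\}.\tag{2}$$
For fixed $a$, the best ranking orders each class by score [1]. Let $T(a)=t_{(1)}+\dots+t_{(a)}$ and $\gamma=2C/(PN)$. Then $J(\mathbf w)=\frac12\|\mathbf w\|^2+\gamma h(s,t)$, where
$$h(s,t)=\max_{a\in\mathcal A\cap\mathbb Z^P}\sum_{i=1}^P\big[L_i(a_i)+T(a_i)-a_is_{(i)}\big].\tag{3}$$
Let $\mathbf w^*$ be the minimizer of $J$ and $J^*$ the minimum. Since $h\ge0$, we have $\frac12\|\mathbf w^*\|^2\le J^*\le J(0)\le C$. For $\varepsilon\in(0,1]$, an *$\varepsilon$-solution* is a vector within Euclidean distance $\varepsilon$ of $\mathbf w^*$.

**Conventions.** Running times count arithmetic operations. Let $U$ be the sum of $n$, $d$, $C$, $1/\varepsilon$ and the largest absolute feature value. A number is *moderate* if its absolute value is at most a fixed polynomial in $U$. The notation $\tilde O$ hides powers of $\log U$.

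**Binary SVM.** A binary SVM minimizes $\frac12\|\mathbf v\|^2+C'\sum_k(1-\phi_k^\top\mathbf v)_+$, where $\phi_k$ is the feature vector of sample $k$ multiplied by its label. A solver returns primal and dual solutions with a prescribed duality gap.

It is convenient to allow arbitrary margins and some unregularized variables $\xi$. A *hinge* is a function $(f)_+$ with $f$ affine, and a *hinge program* minimizes
$$F(\mathbf w,\xi)=\tfrac12\|\mathbf w\|^2+\sum_{k=1}^m\big(f_k(\mathbf w,\xi)\big)_+.\tag{4}$$
It comes with a radius $B\ge 1$ such that some minimizer has $\|\xi\|_\infty\le B$. Let $F^*$ be its minimum. To *solve it to accuracy* $\eta\in(0,1]$ is to find a point of value at most $F^*+\eta$, together with multipliers $y\in[0,1]^m$ such that
$$\tfrac12\|\mathbf w\|^2+\sum_ky_kf_k(\mathbf w,\xi)\ge F^*-\eta\qquad\text{for all }\mathbf w\text{ and all }\|\xi\|_\infty\le B.\tag{5}$$

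**Proposition 1.** *A hinge program with $m$ hinges and $D$ variables can be solved to accuracy $\eta$ by solving one binary SVM with $3m$ samples and $D+1$ features to duality gap $\eta/2$. The conversion adds $O(m)$ nonzero entries. If the coefficients, $B$ and $1/\eta$ are moderate, then so are the data of the binary SVM.*

The proof is in Appendix D.

## 3 Reduction to Binary SVM

### 3.1 Thresholds in Place of Rankings

Equation (3) involves sorted scores. We handle them with a penalized version of the construction in [9].

**Lemma 1 (sorting gadget).** *For an input $z\in\mathbb R^k$ there is a sum $V$ of $O(k\log(k+1))$ hinges in $z$ and $O(k\log(k+1))$ new variables, $k$ of which form the output $z'$. Each hinge involves at most four variables, and each input occurs in two hinges. Moreover:*

*(a) Some assignment, called the exact run, has $V=0$ and $z'_l=z_{(l)}$ for all $l$. It sets every new variable to an entry of $z$.*

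*(b) For every assignment and all $b_1\ge\dots\ge b_k$ in $[-\bar b,\bar b]$,*
$$\sum_lb_lz_{(l)}\le\sum_lb_lz'_l+2\bar bV.$$

Apply the gadget to the positive scores $s$, with output $s'$ and penalty $V$. Introduce thresholds $\theta_1,\dots,\theta_P$ and variables $\lambda_2,\dots,\lambda_P$, and set $\lambda_1=\lambda_{P+1}=0$. Let $\xi$ collect $\theta$, $\lambda$ and the gadget variables, so that it has $O(P\log(P+1))$ entries. Define
$$u_i=\theta_i-s'_i+\lambda_i-\lambda_{i+1},\qquad \Pi=2NV+N\sum_i(-\lambda_i)_+.$$

**Proposition 2.** *For every admissible loss and all $s,t$,*
$$h(s,t)=\min_\xi\Big\{\Pi+\sum_{j=1}^N\sum_{i=1}^P(t_j-\theta_i)_++\sum_{i=1}^P\sum_{j=1}^N(u_i+c_{ij})_+\Big\}.\tag{6}$$
*The minimum is attained with $\theta$ sorted and $\|\xi\|_\infty\le n^{O(1)}(1+\|(s,t)\|_\infty)$.*

Both statements are proved in Appendix A. Note that (6) does not sort the negative samples.

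### 3.2 An Exact Formulation of Optimal Size

Each double sum in (6) has $NP$ terms. For the AP loss, both can be compressed exactly.

**Theorem 1.** *Let $\Delta$ be the AP loss, and let $P,N\ge1$ be arbitrary.*

*(a) There is a sum of hinges $\Gamma(s,t,\xi)$, depending only on $P$ and $N$, such that $h(s,t)=\min_\xi\Gamma(s,t,\xi)$ for all $s,t$. It has $O(n\log(P+1))$ hinges, variables and nonzero coefficients, and each score occurs in two hinges. The coefficients have size $n^{O(1)}$, and some minimizer has $\|\xi\|_\infty\le n^{O(1)}(1+\|(s,t)\|_\infty)$.*

*(b) Every system of linear equations and inequalities whose solution set projects onto the epigraph of $h$ has $\Omega(n\log(P+1))$ inequalities. In particular, the number of hinges in (a) is optimal up to a constant factor.*

The proof is in Appendix B. Substituting the scores into $\Gamma$ shows that AP-SVM is a hinge program. Since $J$ is 1-strongly convex, solving this program to accuracy $\varepsilon^2/2$ gives an $\varepsilon$-solution.

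Suppose the training features have $\mathrm{nnz}$ nonzero entries. By Proposition 1, an $\varepsilon$-solution is then obtained from a *single* binary SVM with $O(\mathrm{nnz}+n\log(P+1))$ nonzero entries.

### 3.3 Selective Comparisons with Few Additional Features

The formulation of Theorem 1 has additional features for every negative sample, which is costly when $N\gg d$. We therefore return to (6) and merge its hinges adaptively.

A *ladder* is a sum $\sum_{k=1}^M(z_k)_+$ with $z_1\le\dots\le z_M$. When $\theta$ is sorted, the double sums in (6) consist of $n$ ladders:

- Negative sample $j$ has $M=P$ and $z_k=t_j-\theta_k$.
- Position $i$ among the positives has $M=N$ and $z_k=u_i+c_{i,N+1-k}$.

For each ladder we keep a *rank* $r\in[0,M]$, which estimates how many of its hinges are inactive. For a negative sample, this is the number of thresholds above it, a fractional counterpart of its interleaving rank.

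Let $\pi=\max\{1,\lceil r\rceil\}$. We partition $\{1,\dots,M\}$ into $O(\log(M+1))$ *blocks*. One block is $\{\pi\}$. On each side of $\pi$, the other blocks contain the indices at distances $\{1\},\{2\},\{3,4\},\{5,\dots,8\},\dots$ from $\pi$, truncated at the ends of the ladder. Define
$$m_r(z)=\sum_{\text{blocks }I}\Big(\sum_{k\in I}z_k\Big)_+,\qquad \ell_r(z)=(\pi-r)z_\pi+\sum_{k>\pi}z_k.$$
Both are lower bounds on the ladder, and $\ell_r$ is linear. The next proposition says that $m_r$ recovers at least half of the error of $\ell_r$, however poor the estimate $r$ is.

**Proposition 3.** *Let $z_1\le\dots\le z_M$ and $r\in[0,M]$.*

*(a) We have $\frac12\big(\ell_r(z)+\sum_k(z_k)_+\big)\le m_r(z)\le\sum_k(z_k)_+$.*

*(b) If $y\in[0,1]^M$ and $r'=M-\sum_ky_k$, then $\sum_ky_kz_k\le\ell_{r'}(z)$.*

Fix a moderate $B\ge1$ that bounds the minimizer in Proposition 2 whenever $\|\mathbf w\|^2\le2C$. Let
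$$\Omega=\{(\mathbf w,\xi):\|\xi\|_\infty\le B,\ \theta\text{ sorted}\}.$$
We index the ladders by $e$, with entries $z^e$, lengths $M_e$ and ranks $r_e$. Each round solves the hinge program
$$\mathcal M(\mathbf w,\xi)=\tfrac12\|\mathbf w\|^2+\gamma\Pi+\gamma\sum_em_{r_e}(z^e)+\rho\Big[\sum_l(|\xi_l|-B)_++\sum_{i<P}(\theta_{i+1}-\theta_i)_+\Big].\tag{7}$$
Here $\rho$ is the sum of the absolute values of all coefficients of $\xi$ in the hinges that precede the bracket. Each $(|\xi_l|-B)_+$ is a sum of two hinges.

---

**Algorithm 1** *Training by selective comparisons.*

**input** Training samples, an admissible loss, $C$ and $\varepsilon$.

1. Set $\eta=\varepsilon^2/16$ and $K=\max\{1,\lceil\log_2(C/\eta)\rceil\}$.
2. Set $r_e=M_e$ for every ladder $e$.
3. **repeat** $K$ times:
   - Solve (7) to accuracy $\eta$, with radius $B$. Let $(\hat{\mathbf w},\hat\xi)$ be the point returned, and let $y_I$ be the multiplier of the hinge of block $I$.
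   - For every ladder $e$, set $r_e\leftarrow M_e-\sum_{I}y_I|I|$, where the sum is over its blocks.

**output** The last $\hat{\mathbf w}$.

---

**Theorem 2.** *For every admissible loss, Algorithm 1 returns an $\varepsilon$-solution. It can be implemented with $K=O(\log(2+C/\varepsilon))$ calls to a binary SVM solver and $\tilde O(n(d+P))$ further operations. Each call has $O(n\log(P+1))$ samples, $d+O(P\log(P+1))$ features and moderate data, and asks for duality gap $\varepsilon^2/32$.*

Proposition 3 and Theorem 2 are proved in Appendix C. Like the approximation in [2], the algorithm uses a binary SVM to decide where the ranking loss needs detailed treatment. Revising this decision in every round makes it converge to the exact AP-SVM parameters.

## 4 Training Time

The reductions can be used with any high-accuracy solver. For concrete bounds we use the linear programming algorithms of van den Brand *et al.* [16] and Cohen *et al.* [17].

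**Proposition 4.** *Suppose a hinge program has $m$ hinges and $D$ variables, and that $m$, $D$, its coefficients, $B$ and $1/\eta$ are moderate. Then it can be solved to accuracy $\eta$ in $\tilde O(mD+D^{2.5})$ time with high probability.*

**Theorem 3.** *An $\varepsilon$-solution can be computed within the following bounds.*

*(a) For every admissible loss, including AP and NDCG, in $\tilde O\big(n(d+P)+(d+P)^{2.5}\big)$ time with high probability.*

*(b) For the AP loss with $d=O(n)$ and any class ratio, in $\tilde O(n^{2.38})$ expected time.*

*(c) For the AP loss when each negative score is the maximum score over a set of candidate windows, in $\tilde O\big(W(d+n)+(d+n)^{2.5}\big)$ time with high probability. Here $W$ is the total number of windows, and is included in $U$.*

The proofs are in Appendix D. For $d=\Theta(n)$, part (b) improves on the $\tilde O(n^3)$ cutting-plane bound.

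Part (c) is the convex problem solved in latent AP-SVM [18] once the windows of the positive samples are fixed. For dense features, its bound is nearly linear when $n=O(d)$ and $W\ge d^{1.5}$. The detection task in [2] has this shape, with $n=5011$, $d=4096$ and $W\approx10^7$.

## 5 Discussion

Measured by the number of nonzero entries in the input, high-accuracy training of an AP-SVM reduces to that of a binary SVM only a logarithmic factor larger. This holds for every class ratio. Measured by the dimensions of a dense input, the overhead is polylogarithmic when $P=O(d)$.

These results have three limitations. First, we do not obtain nearly linear time for dense data with $P\gg d$. This would seem to require eliminating the thresholds and the sorting gadget. Second, the features of the binary SVMs can be polynomially large. This is harmless for solvers with logarithmic dependence on scale, but it means that guarantees for first-order methods do not transfer without loss. Third, the bounds are asymptotic and we report no experiments. An implementation would use Batcher's sorting network, at the cost of one more logarithmic factor.

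## References

[1] Y. Yue, T. Finley, F. Radlinski and T. Joachims. A support vector method for optimizing average precision. *SIGIR*, 2007.

[2] P. Mohapatra, C. V. Jawahar and M. P. Kumar. Efficient optimization for average precision SVM. *NIPS*, 2014.

[3] P. Mohapatra, M. Rolínek, C. V. Jawahar, V. Kolmogorov and M. P. Kumar. Efficient optimization for rank-based loss functions. *CVPR*, 2018.

[4] T. Joachims, T. Finley and C.-N. Yu. Cutting-plane training of structural SVMs. *Machine Learning*, 2009.

[5] H. Jiang, Y. T. Lee, Z. Song and S. C. Wong. An improved cutting plane method for convex optimization, convex-concave games and its applications. *STOC*, 2020.

[6] B. Taskar, V. Chatalbashev, D. Koller and C. Guestrin. Learning structured prediction models: a large margin approach. *ICML*, 2005.

[7] W. Ogryczak and A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters*, 2003.

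[8] E. Eban, M. Schain, A. Mackey, A. Gordon, R. A. Saurous and G. Elidan. Scalable learning of non-decomposable objectives. *AISTATS*, 2017.

[9] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 2015.

[10] Y. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich. Small extended formulations for cyclic polytopes. arXiv:1401.8138.

[11] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. *Facets of Combinatorial Optimization*, 2013.

[12] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001.

[13] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *JACM*, 1990.

[14] D. Adil, R. Kyng, R. Peng and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.

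[15] N. Ailon, R. Begleiter and E. Ezra. Active learning using smooth relative regret approximations with applications. *JMLR*, 2014.

[16] J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021. arXiv:2101.05719.

[17] M. B. Cohen, Y. T. Lee and Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019. arXiv:1810.07896.

[18] A. Behl, C. V. Jawahar and M. P. Kumar. Optimizing average precision using weakly supervised data. *CVPR*, 2014.

[19] M. Ajtai, J. Komlós and E. Szemerédi. An $O(n\log n)$ sorting network. *STOC*, 1983.

[20] M. T. Goodrich. Zig-zag sort: a simple deterministic data-oblivious sorting algorithm running in $O(n\log n)$ time. *STOC*, 2014.

## Appendix A

This appendix derives the threshold formulation.

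**Proof of Lemma 1.** Take a sorting network with $O(k\log(k+1))$ comparators. Such a network exists and can be generated in nearly linear time [19, 20].

Copy each input $z_l$ to a new variable $z_l^\circ$, with penalty $|z_l-z_l^\circ|$, and feed the copies to the network. For a comparator with inputs $p,q$, introduce outputs $\mathrm{hi},\mathrm{lo}$ and the penalty
$$(p-\mathrm{hi})_++(q-\mathrm{hi})_++|p+q-\mathrm{hi}-\mathrm{lo}|.$$
An absolute value is a sum of two hinges. Let $V$ be the sum of all the penalties. Running the network on $z$ proves (a).

For (b), attach the weight $b_l$ to the $l$-th largest input. We follow the weighted sum of the variables through the network. Passing to the copies lowers it by at most $\bar b$ times the copying penalties. At a comparator, suppose $p$ carries weight $b$ and $q$ carries $b'\le b$, the other case being symmetric. Then
$$bp+b'q=(b-b')p+b'(p+q)\le b\,\mathrm{hi}+b'\,\mathrm{lo}+2\bar b(p-\mathrm{hi})_++\bar b\,|p+q-\mathrm{hi}-\mathrm{lo}|.$$
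Pass $b$ to $\mathrm{hi}$ and $b'$ to $\mathrm{lo}$. In this way the network sorts the weights, so $z'_l$ ends with weight $b_l$. Adding the inequalities proves (b). $\square$

**Proof of Proposition 2.** Extend $L_i$ and $T$ to $[0,N]$ by linear interpolation. Write
$$\Phi(t,\theta)=\sum_{i,j}(t_j-\theta_i)_+,\qquad g_i(u)=\sum_j(u+c_{ij})_+.$$
Since $c_{ij}$ is non-increasing in $j$, the function $L_i$ is concave and
$$g_i(u)=\max_{a\in[0,N]}\{L_i(a)+au\},\tag{8}$$
with the maximum attained at an integer. For $a\in[0,N]$ we also have
$$T(a)=\min_{\vartheta\in\mathbb R}\Big\{a\vartheta+\sum_j(t_j-\vartheta)_+\Big\},\tag{9}$$
with the minimum attained at $\vartheta=t_{(\max\{1,\lceil a\rceil\})}$.

*Every $\xi$ gives an upper bound.* Fix $a\in\mathcal A$. Lemma 1(b) with $b_i=-a_i$ gives
$$-\sum_ia_is_{(i)}\le-\sum_ia_is'_i+2NV.$$
Furthermore,
$$\sum_ia_i(\lambda_i-\lambda_{i+1})=\sum_{i\ge2}\lambda_i(a_i-a_{i-1})\ge-N\sum_i(-\lambda_i)_+.$$
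Together with (9) and (8), these inequalities yield
$$\sum_i\big[L_i(a_i)+T(a_i)-a_is_{(i)}\big]\le\Pi+\Phi(t,\theta)+\sum_i\big[L_i(a_i)+a_iu_i\big]\le\Pi+\Phi(t,\theta)+\sum_ig_i(u_i).$$

*Some $\xi$ gives equality.* Let $a\in\mathcal A$ and let $\omega$ be uniform on $[0,1)$. The vector $(\lfloor a_i+\omega\rfloor)_i$ is an integer point of $\mathcal A$. Its expected objective in (3) equals the objective at $a$, because each summand is linear between consecutive integers. Hence integrality can be dropped from (3).

Let $\Theta$ be the set of sorted vectors in $[\min_jt_j,\max_jt_j]^P$. For $a\in\mathcal A$, the minimizers in (9) for $a_1,\dots,a_P$ form a vector of $\Theta$. Therefore
$$h(s,t)=\max_{a\in\mathcal A}\min_{\theta\in\Theta}\Big\{\Phi(t,\theta)+\sum_i\big[L_i(a_i)+a_i(\theta_i-s_{(i)})\big]\Big\}.$$
The expression is continuous, concave in $a$ and convex in $\theta$, and both sets are compact and convex. By the minimax theorem, there is a $\theta\in\Theta$ for which its maximum over $a\in\mathcal A$ equals $h(s,t)$.

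This maximization is a linear program. Dualize its constraints $a_i-a_{i-1}\ge0$, keeping $a\in[0,N]^P$. Strong duality and (8) give multipliers $\lambda_i\ge0$ with
$$h(s,t)=\Phi(t,\theta)+\sum_ig_i(\theta_i-s_{(i)}+\lambda_i-\lambda_{i+1}).$$
With the exact run of the gadget we have $\Pi=0$, so equality holds in (6).

Finally, bound each $g_i$ from below by choosing $a_i=iN/P$ in (8). This gives
$$\frac NP\sum_i\lambda_i\le h(s,t)-\sum_i\big[L_i(a_i)+a_i(\theta_i-s_{(i)})\big]\le n^{O(1)}(1+\|(s,t)\|_\infty).$$
All other entries of $\xi$ are at most $\|(s,t)\|_\infty$ in absolute value. $\square$

## Appendix B

We prove three lemmas and then deduce Theorem 1. The first is a penalized form of the construction in [10]. Let
$$Q_M(\alpha,\beta)=\max_{a\in\{0,\dots,M\}}(\alpha a^2+\beta a).$$

**Lemma 2.** *For every integer $M\ge1$ there are $O(\log(M+1))$ new variables, an affine function $A_Q$, and a sum $V_Q$ of $O(\log(M+1))$ hinges of at most three variables each, such that*
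$$Q_M(\alpha,\beta)\le A_Q+V_Q$$
*for every assignment. For all $\alpha,\beta$, some assignment has $V_Q=0$ and $A_Q=Q_M(\alpha,\beta)$, with the new variables bounded by $|\beta|+4M|\alpha|$.*

*Proof.* Let $q(a)=\alpha a^2+\beta a$ and $\sigma=\beta+\alpha M$. Then $q(M-a)=q(a)+\sigma(M-2a)$, so
$$Q_M(\alpha,\beta)=\max_{a\in\{0,\dots,\lfloor M/2\rfloor\}}\{q(a)+(\sigma)_+(M-2a)\}.$$
Every real $v$ satisfies $(\sigma)_+\le v+(-v)_++(\sigma-v)_+$. Since $0\le M-2a\le M$, it follows that
$$Q_M(\alpha,\beta)\le Mv+Q_{\lfloor M/2\rfloor}(\alpha,\beta-2v)+M\big[(-v)_++(\sigma-v)_+\big].\tag{10}$$
For $v=(\sigma)_+$ the bracket vanishes and equality holds.

Put $M_0=M$ and $M_{l+1}=\lfloor M_l/2\rfloor$, stopping at zero, where $Q_0=0$. Put $\beta_0=\beta$, introduce variables $\beta_1,\beta_2,\dots$, and write $v_l=(\beta_l-\beta_{l+1})/2$. Iterating (10) proves the claims with
$$A_Q=\sum_lM_lv_l,\qquad V_Q=\sum_lM_l\big[(-v_l)_++(\beta_l+\alpha M_l-v_l)_+\big].$$
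In the assignment that gives equality, $\beta_{l+1}$ is either $\beta_l$ or $-\beta_l-2\alpha M_l$. The bound on the variables follows from $\sum_lM_l\le2M$. $\square$

**Lemma 3.** *For the AP loss, $g_i(u)$ is the minimum over new variables of a sum of hinges with $O(\log(N+1))$ hinges, variables and nonzero coefficients.*

*Proof.* Introduce a variable $z$. For every integer $a\in[0,N]$,
$$(a+i)\big(L_i(a)+au-z\big)=ua^2+(iu-z+N/2)\,a-iz.\tag{11}$$
Apply Lemma 2 with $M=N$, $\alpha=u$ and $\beta=iu-z+N/2$, and set
$$G_i=(z)_++(A_Q-iz)_++V_Q.$$
For every assignment, $G_i\ge z+(Q_N(\alpha,\beta)-iz)_+$.

If $z\ge g_i(u)$, this gives $G_i\ge g_i(u)$. If $z<g_i(u)$, evaluate (11) at an integer maximizer of (8). Since $a+i\ge1$, we get $Q_N(\alpha,\beta)-iz\ge g_i(u)-z$, and again $G_i\ge g_i(u)$.

For $z=g_i(u)\ge0$, the maximum of (11) over $a$ is zero. The assignment of Lemma 2 then gives $G_i=g_i(u)$. $\square$

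**Lemma 4.** *Let $t\in\mathbb R^k$ with $k\le P$. There is a sum of hinges in $t$, $\theta$ and new variables that is always at least $\Phi(t,\theta)$, and that equals $\Phi(t,\theta)$ for some assignment whenever $\theta$ is sorted. It has $O(P\log(P+1))$ hinges, variables and nonzero coefficients, and each $t_j$ occurs in two hinges.*

*Proof.* Apply a sorting gadget to $t$, with output $t'$ and penalty $V_1$. Apply another to the concatenation $(t',\theta)$, with output $z'$ and penalty $V_2$.

The function $\varphi(x)=\sum_i(x-\theta_i)_+$ is convex, with slopes in $[0,P]$. Let $b_j$ be its right derivative at $t_{(j)}$. Then $b$ is non-increasing, and $\varphi(t_{(j)})-\varphi(t'_j)\le b_j(t_{(j)}-t'_j)$. By Lemma 1(b),
$$\Phi(t,\theta)\le\Phi(t',\theta)+2PV_1.$$

For $z\in\mathbb R^p$, define $\Lambda(z)=\sum_l(p-l)z_l$ and $H(z)=\sum_{l<l'}\max\{z_l,z_{l'}\}$. Then $H(z)=\sum_l(p-l)z_{(l)}\ge\Lambda(z)$, with equality for sorted $z$. Using $(x-y)_+=\max\{x,y\}-y$ and Lemma 1(b), we obtain
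$$\Phi(t',\theta)=H(t',\theta)-H(t')-H(\theta)-k\sum_i\theta_i\le f+4PV_2,$$
where
$$f=\Lambda(z')-\Lambda(t')-\Lambda(\theta)-k\sum_i\theta_i.$$
Hence $(f)_++2PV_1+4PV_2\ge\Phi(t,\theta)$. If $\theta$ is sorted, the exact runs give $V_1=V_2=0$ and $f=\Phi(t,\theta)\ge0$. $\square$

**Proof of Theorem 1(a).** Split the negatives into $\lceil N/P\rceil$ groups of size at most $P$. In (6), replace the contribution of each group to $\Phi$ using Lemma 4, and replace each $g_i(u_i)$ using Lemma 3. Call the result $\Gamma$.

No replacement decreases the expression, so $\Gamma\ge h$. The minimizer in Proposition 2 has $\theta$ sorted, so it extends to an assignment with $\Gamma=h$. The bounds on the coefficients and on this assignment follow from the explicit constructions. Each score occurs only as the input of one sorting gadget.

Each $u_i$ involves at most four variables. The total size is therefore
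$$O\big(\lceil N/P\rceil P\log(P+1)+P\log(N+1)\big)=O(n\log(P+1)),$$
where we used $N+1\le(P+1)(1+N/P)$. $\square$

**Proof of Theorem 1(b).** A polyhedron described by equations and $m$ inequalities has at most $2^m$ nonempty faces. The same bound holds for its projections, since distinct faces of a projection have distinct faces as preimages [9]. We apply this twice.

First, give the positives distinct scores, and put each negative strictly inside one of the $P+1$ intervals that they determine. Multiply all scores by a large constant. Near the resulting point, every maximizing ranking in (2) orders the positive–negative pairs by score. So $h$ is affine there, and $\partial h/\partial t_j$ is the number of positives below negative $j$. The $(P+1)^N$ placements give distinct gradients, and hence distinct facets of the epigraph. Thus $m\ge N\log_2(P+1)$.

Second, we claim that $h(s,0)\le0$ if and only if
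$$\sum_{i\ge k}s_{(i)}\ge\sum_{i\ge k}c_{i1}\qquad\text{for all }k.\tag{12}$$
Necessity follows by taking $a=(0,\dots,0,1,\dots,1)$ in (3). Sufficiency follows from $L_i(a)\le ac_{i1}$, because every $a\in\mathcal A$ is a nonnegative combination of such vectors.

Now intersect the epigraph with the equations that set $t=0$, the height to $0$, and $\sum_is_i=\sum_ic_{i1}$. This adds no inequalities. By (12) and Rado's description of the permutahedron, the result is the convex hull of the permutations of $(c_{i1})_i$. The numbers $c_{i1}=N/(2(i+1))$ are distinct, so it has $P!$ vertices. Thus $m\ge\log_2P!$.

The larger of the two bounds is $\Omega(n\log(P+1))$. Finally, a representation by $m'$ hinges gives a system with $2m'+1$ inequalities. $\square$

## Appendix C

This appendix analyzes Algorithm 1.

**Proof of Proposition 3.** The upper bound in (a) is the subadditivity of $(\cdot)_+$. For the lower bound, we show that
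$$\sum_k(z_k)_+-\ell_r(z)\le2\big(m_r(z)-\ell_r(z)\big).\tag{13}$$
The index $\pi$ contributes $(z_\pi)_+-(\pi-r)z_\pi$ to both differences. This term is nonnegative because $\pi-r\in[0,1]$.

Consider one side of $\pi$. Put $v_p=z_{\pi-p}$ on the left side, or $v_p=-z_{\pi+p}$ on the right side. In both cases $v_p$ is non-increasing in the distance $p$. Let $I_0=\{1\}$ and $I_l=\{2^{l-1}+1,\dots,2^l\}$ for $l\ge1$, restricted to the distances that occur. Define
$$E_l=\sum_{p\in I_l}(v_p)_+,\qquad S_l=\Big(\sum_{p\in I_l}v_p\Big)_+.$$
Since $(x)_+-x=(-x)_+$, this side contributes $\sum_lE_l$ to the first difference in (13) and $\sum_lS_l$ to the second.

If $I_{l+1}$ is nonempty, then $I_l$ is not truncated. Each $v_p$ with $p\in I_{l+1}$ is at most the mean of $v$ over $I_l$, so $(v_p)_+\le S_l/|I_l|$. Therefore $E_0=S_0$, $E_1\le S_0$, and $E_{l+1}\le2S_l$ for $l\ge1$. Summing gives $\sum_lE_l\le2\sum_lS_l$, which proves (13).

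For (b), consider all weights in $[0,1]^M$ with total $M-r'$. The weighted sum of the $z_k$ is largest when the weight is placed on the highest indices, and this choice gives $\ell_{r'}(z)$. $\square$

**Lemma 5.** *The function $\mathcal M$ in (7) has a minimizer in $\Omega$.*

*Proof.* The terms that precede the bracket are $\rho$-Lipschitz in $\xi$ for the maximum norm. Clip $\xi$ to $[-B,B]$. This moves $\xi$ by at most the first sum in the bracket. It makes that sum zero and does not increase the second sum. Hence $\mathcal M$ does not increase.

Let $\sigma$ be the remaining value of the second sum. Then $\theta_{i'}\le\theta_i+\sigma$ whenever $i'\ge i$, which implies $|\theta_{(i)}-\theta_i|\le\sigma$. Sorting $\theta$ thus moves $\xi$ by at most $\sigma$ and makes the bracket zero. Again $\mathcal M$ does not increase.

So the infimum of $\mathcal M$ equals its infimum over $\Omega$. It is attained there because $\Omega$ is closed, $\xi$ is bounded on $\Omega$, and $\mathcal M\ge\frac12\|\mathbf w\|^2$. $\square$

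**Proof of Theorem 2.** Write
$$E=\tfrac12\|\mathbf w\|^2+\gamma\Pi,\qquad \mathcal F=E+\gamma\sum_e\sum_k(z^e_k)_+.$$
By Proposition 2 and the choice of $B$, we have $\mathcal F\ge J^*$ everywhere, with equality at some $(\mathbf w^*,\xi^*)\in\Omega$. On $\Omega$, the entries of every ladder are non-decreasing, so Proposition 3 applies. For a vector of ranks $r$, define
$$\operatorname{gap}(r)=J^*-\min_\Omega\Big\{E+\gamma\sum_e\ell_{r_e}(z^e)\Big\}.$$
Initially every $\ell_{r_e}$ is zero, so the gap is at most $J^*\le C$.

Consider a round that changes the ranks from $r$ to $r'$, and let $\mu=\min\mathcal M$. By Proposition 3(a), on $\Omega$ we have
$$\tfrac12\Big(E+\gamma\sum_e\ell_{r_e}(z^e)\Big)+\tfrac12\mathcal F\le\mathcal M\le\mathcal F.\tag{14}$$
Evaluating (14) at the minimizer from Lemma 5 gives
$$J^*-\mu\le\tfrac12\operatorname{gap}(r).\tag{15}$$

Next apply (5) to $\mathcal M$ at any point of $\Omega$. We bound its terms as follows.

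- The terms from $\gamma\Pi$ sum to at most $\gamma\Pi$, since $yf\le(f)_+$ for $y\in[0,1]$.
- The terms from the bracket in (7) sum to at most zero, for the same reason.
- The terms from ladder $e$ sum to $\gamma\sum_Iy_I\sum_{k\in I}z^e_k$. By Proposition 3(b), this is at most $\gamma\ell_{r'_e}(z^e)$.

Hence $E+\gamma\sum_e\ell_{r'_e}(z^e)\ge\mu-\eta$ on $\Omega$. Together with (15), this gives
$$\operatorname{gap}(r')\le J^*-\mu+\eta\le\tfrac12\operatorname{gap}(r)+\eta.$$
By induction, the gap after $k$ rounds is at most $2^{-k}C+2\eta$. Applying (15) in the last round yields $J^*-\mu\le2^{-K}C+\eta\le2\eta$.

Let $(\mathbf w^\circ,\xi^\circ)$ minimize the last $\mathcal M$. Since $\mathcal M-\frac12\|\mathbf w\|^2$ is convex,
$$\mathcal M(\mathbf w,\xi)\ge\mu+\tfrac12\|\mathbf w-\mathbf w^\circ\|^2\qquad\text{for all }(\mathbf w,\xi).$$
We have $\mathcal M(\hat{\mathbf w},\hat\xi)\le\mu+\eta$. By (14), we also have $\mathcal M(\mathbf w^*,\xi^*)\le J^*\le\mu+2\eta$. Therefore
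$$\|\hat{\mathbf w}-\mathbf w^*\|\le\sqrt{2\eta}+\sqrt{4\eta}<\varepsilon.$$

Program (7) has $d+O(P\log(P+1))$ variables and moderate coefficients. Its number of hinges is
$$O\big(N\log(P+1)+P\log(N+1)+P\log(P+1)\big)=O(n\log(P+1)).$$
Writing it down, including the block sums of the $c_{ij}$, takes $\tilde O(n(d+P))$ operations. Proposition 1 converts it into the stated binary SVM. $\square$

## Appendix D

This appendix relates hinge programs to existing solvers. Throughout, write $f_k=b_k+p_k^\top\mathbf w+q_k^\top\xi$.

**Proof of Proposition 1.** Set $C'=1+\max_k|b_k|$ and $\delta^2=\eta/(DB^2)$. Introduce a scalar $x_0$, and let $\mathbf v=(\mathbf w,\delta\xi,\sqrt{2mC'}\,x_0)$. Consider
$$S(\mathbf v)=\tfrac12\|\mathbf v\|^2+2mC'(1-x_0)_++C'\sum_k\Big(1-x_0+\frac{b_kx_0+p_k^\top\mathbf w+q_k^\top\xi}{C'}\Big)_+.$$
Every hinge has the form $(1-\phi^\top\mathbf v)_+$. Counting the middle term as $2m$ identical samples, $S$ is a binary SVM of the stated size.

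As functions of $x_0$, the first term has slope $2mC'x_0$ and the last has slopes in $[-2mC',0]$. So $S$ is non-increasing for $x_0<1$ and non-decreasing for $x_0>1$. At $x_0=1$,
$$S=F(\mathbf w,\xi)+\tfrac12\delta^2\|\xi\|^2+mC'.$$
It follows that $F^*+mC'\le\min S\le F^*+mC'+\eta/2$. Any $\eta/2$-optimal $\mathbf v$ therefore gives a point with $F\le F^*+\eta$.

The dual solution $\alpha\in[0,C']^{3m}$ satisfies
$$\tfrac12\|\mathbf v\|^2+\sum_k\alpha_k(1-\phi_k^\top\mathbf v)\ge\min S-\eta/2\qquad\text{for all }\mathbf v.$$
Put $x_0=1$, and let $y_k=\alpha_k/C'$ for the $m$ samples in the last sum of $S$. Since $\frac12\delta^2\|\xi\|^2\le\eta/2$ whenever $\|\xi\|_\infty\le B$, we obtain (5). $\square$

We use the following published results.

**Fact 1** ([16, Theorems 1.1 and 1.2], specialized). Let $A\in\mathbb R^{m\times D}$ and $b\in\mathbb R^m$. Suppose that $m$, $D$, the entries and $1/\delta$ are moderate. In $\tilde O(mD+D^{2.5})$ time one can find, with high probability:

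- a vector $x$ with $\|Ax+b\|_1\le\min_{x'}\|Ax'+b\|_1+\delta$;
- a vector $y\in[0,1]^m$ with $\|A^\top y\|_\infty\le\delta$ and $b^\top y\ge\max\{b^\top y':A^\top y'=0,\ y'\in[0,1]^m\}-\delta$.

By repeating $O(\log U)$ times and keeping the best valid outputs, the failure probability can be made smaller than any fixed inverse power of $U$.

**Fact 2** ([17, Theorem 2.1]). Consider $\min\{c^\top z:Gz=g,\ z\ge0\}$, with $\nu$ variables and no redundant constraints. Suppose that every feasible $z$ has $\|z\|_1\le R$. For $\delta\in(0,1]$, in expected time $O(\nu^{2.38}\log(\nu/\delta))$ one can find $z\ge0$ whose objective is at most the minimum plus $\delta\|c\|_\infty R$, and which satisfies $\|Gz-g\|_1\le\delta(R\sum_{i,j}|G_{ij}|+\|g\|_1)$.

**Proof of Proposition 4.** We first replace the quadratic term by hinges, in the manner of [12]. Let $R=1+\sum_k\|p_k\|$, and let $(\mathbf w^\circ,\xi^\circ)$ be a minimizer of $F$ with $\|\xi^\circ\|_\infty\le B$. Optimality in $\mathbf w$ gives $\|\mathbf w^\circ\|\le R-1$.

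Choose a moderate even integer $M$ such that $\kappa=2R/M\le\sqrt{\eta/d}$. Define
$$q(w)=\max_{a\in\{0,\dots,M\}}\Big\{(a\kappa-R)w-\tfrac12(a\kappa-R)^2\Big\}=Q_M\big(-\tfrac{\kappa^2}2,\ \kappa(w+R)\big)-Rw-\tfrac{R^2}2.$$
Then $0\le q(w)\le w^2/2$ for all $w$, and $q(w)\ge w^2/2-\kappa^2/8$ for $|w|\le R$. By Lemma 2, $q(w)$ is the minimum of $(A_Q-Rw-R^2/2)_++V_Q$ over the new variables.

Replace every $\frac12w_l^2$ in $F$ by this expression. We obtain a sum of hinges
$$\tilde F(x)=\sum_k\big((Ax+b)_k\big)_+,$$
where $A$ has $\tilde O(m+d)$ rows and $\tilde O(D)$ columns. Every $(\mathbf w,\xi)$ with $\|\mathbf w\|_\infty\le R$ and $\|\xi\|_\infty\le B$ has a moderate *extension* $x$ at which the new hinges sum to at most $\frac12\|\mathbf w\|^2$. In particular, the extension $x^\circ$ of the minimizer has $\tilde F(x^\circ)\le F^*$. We may also give $A$ full column rank by adding hinges $(\pm x_l-B')_+$, where the moderate number $B'$ bounds all these extensions.

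Let $\tilde f(\mathbf w)$ be the minimum of $\tilde F$ over the other variables. This function is convex. On the unit ball around $\mathbf w^\circ$, strong convexity of $F$ in $\mathbf w$ gives
$$\tilde f(\mathbf w)\ge F^*+\tfrac12\|\mathbf w-\mathbf w^\circ\|^2-\eta/8.$$
Since $\tilde f(\mathbf w^\circ)\le F^*$, convexity implies $\tilde f\ge F^*+3/8$ outside that ball. Inside it, $F\le\tilde F+\eta/8$. Consequently,
$$\min\tilde F\ge F^*-\eta/8,\qquad\text{and}\qquad\tilde F(x)\le F^*+\eta/4\ \Longrightarrow\ F(\mathbf w,\xi)\le F^*+\eta.\tag{16}$$

*The point.* For every $B''$,
$$2\tilde F(x)\le\|Ax+b\|_1+|\mathbf 1^\top(Ax+b)+B''|-B''.$$
Equality holds at $x^\circ$ if $B''$ is a sufficiently large moderate number. Minimizing the right side by Fact 1, with $\delta=\eta/2$, gives $\tilde F(x)\le F^*+\eta/4$. By (16), this is the required point.

*The multipliers.* By linear programming duality, the maximum in Fact 1 equals $\min\tilde F$. For the returned $y$ and any extension $x$ as above,
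$$y^\top(Ax+b)\ge F^*-\eta/8-\delta(1+\|x\|_1)\ge F^*-\eta,$$
provided that $1/\delta$ is a sufficiently large moderate number. The new rows contribute at most $\frac12\|\mathbf w\|^2$ to the left side. So the entries of $y$ on the original rows satisfy (5) whenever $\|\mathbf w\|_\infty\le R$.

The left side of (5) is minimized over $\mathbf w$ at $-\sum_ky_kp_k$, which lies in this range. Hence (5) holds for all $\mathbf w$. The total time is $\tilde O((m+d)D+D^{2.5})=\tilde O(mD+D^{2.5})$. $\square$

**Proof of Theorem 3.** (a) Run Algorithm 1, and solve each instance of (7) by Proposition 4 with $m=\tilde O(n)$ and $D=\tilde O(d+P)$. There are $O(\log U)$ rounds.

(b) Take the hinge program of Theorem 1 with $\eta=\varepsilon^2/2$, and form $\tilde F$ as in the previous proof. It has $\tilde O(n)$ hinges and variables.

Minimize $\mathbf 1^\top z^+$ subject to $Ax+b=z^+-z^-$ and $z^\pm\ge0$, with all variables confined to a moderate box that contains their values at $x^\circ$. After a shift and the addition of slack variables, Fact 2 applies with $\nu=\tilde O(n)$.

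At its output, $\tilde F(x)$ is at most $\mathbf 1^\top z^+$ plus the $\ell_1$ norm of the residual. So a moderate $1/\delta$ ensures $\tilde F(x)\le F^*+\eta/4$. By (16), $J(\mathbf w)\le J^*+\varepsilon^2/2$, and strong convexity shows that $\mathbf w$ is an $\varepsilon$-solution.

(c) Let $t_{jk}$ be the score of window $k$ of negative $j$, and let $\bar t_j=\max_kt_{jk}$. By (3), $h$ is non-decreasing and $P$-Lipschitz in each negative score. Therefore
$$h(s,\bar t)=\min_t\Big\{h(s,t)+P\sum_{j,k}(t_{jk}-t_j)_+\Big\},$$
and the minimum is attained at $t=\bar t$. Replace $h$ by the function $\Gamma$ of Theorem 1, and treat $t$ as auxiliary. This gives a hinge program with $W+\tilde O(n)$ hinges and $d+\tilde O(n)$ variables. It has a moderate radius, because the optimal parameters still satisfy $\|\mathbf w\|^2\le2C$. Proposition 4 with $\eta=\varepsilon^2/2$, followed by strong convexity, completes the proof. $\square$
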